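# Gradient descent in matrix factorization: Exact learning times under large initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the trajectory of gradient descent (GD) for the rank-$r$ approximation of a positive semi-definite $d\times d$ matrix, started from a large Gaussian initialization. The rank is fixed, and the step size is any constant below the stability limit $1/\lambda_1$. We find the critical initialization scale that separates convergence from divergence. Below it, and outside a countable set of scales, GD decouples into $r$ rank-one iterations with an error that is polynomially small in $d$ at all times. Each eigenvector is then learned within a bounded number of steps of an explicit deterministic time of order $\log d$. For matrices of rank exactly $r$ we also obtain the limiting shape and fluctuations of each transition. At an exceptional scale, the order of learning can be reversed.

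## 1 Introduction

A standard way to solve matrix sensing, matrix completion and phase retrieval is to factor the unknown matrix and run GD on the factors [Chi et al., 2019]. The objective is non-convex, so the starting point matters. Most trajectory analyses start near a solution, or so near the origin that GD initially behaves like a power method [Stöger and Soltanolkotabi, 2021, Jin et al., 2023]. Neither description applies to a random start of constant norm.

We study such starts for the problem
$$\min_{X\in\mathbb R^{d\times r}}\|\Sigma-XX^\top\|_F^2,$$
where $d>r$ and $\Sigma\succeq0$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Let $\Sigma_r$ be its best rank-$r$ approximation. The iteration is
$$X_{t+1}=X_t+\eta(\Sigma-X_tX_t^\top)X_t,\qquad X_0=\varpi G/\sqrt d,\tag{1}$$
where $G$ has independent $\mathcal N(0,1)$ entries. The initialization is *large* when $\varpi$ does not shrink with $d$.

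Chen et al. [2024] showed that (1) learns eigenvectors incrementally even from a large initialization. Their Theorem 5 assumes that $\lambda_1,\dots,\lambda_{r+1}$ are distinct with smallest gap $\Delta$, that $\eta\le\Delta^2/(100\lambda_1^3)$, and that $\eta\|X_0\|^2\le1/3$. It bounds the convergence time in terms of saddle escape times $t_k^*$, which are left uncontrolled. Their bound $O(\log d+\log(1/\epsilon))$ is conditional on $t_k^*=O(\log d)$.

This leaves two questions that an upper bound alone would not settle. At which iteration is each eigenvector learned? And how large can the step size and the initialization be before this picture fails?

### 1.1 Our contribution

We answer both questions for fixed rank. The precise statements are in Section 3.

**Theorem 1 (Informal).** *Fix $r$, the eigenvalues $\lambda_1\ge\dots\ge\lambda_r$ (ties are allowed), and any $\eta<1/\lambda_1$. Let $d\to\infty$, with $\lambda_{r+1}$ bounded away from $\lambda_r$ and a convergent spectral distribution.*

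1. *There is a critical scale $\varpi_*$ with $2\le\eta\varpi_*^2\le3$. With probability tending to one, GD converges to a global minimum if $\varpi<\varpi_*$ and diverges if $\varpi>\varpi_*$.*
2. *For all but countably many $\varpi<\varpi_*$, the $k$-th eigenvector is learned at time $\tau_k+O_P(1)$, where $\tau_k=\Theta(\log d)$ is given by a scalar recursion. Accuracy $\epsilon$ is reached by time $\tau_r+\log(1/\epsilon)/\log(1/\rho)+O_P(1)$, where $\rho$ is the exact local contraction factor.*
3. *If $\Sigma$ has rank $r$, then $\eta\varpi_*^2=2$ and, for all but countably many $\varpi<\varpi_*$,*
$$\tau_k=\frac{\log d+(1+\eta\lambda_k)^{-1}\log\log d}{2\log(1+\eta\lambda_k)}+O(1).$$

Property 1 identifies the constant in the admissible scale, of which only the order was known. Property 2 replaces a conditional upper bound by matching upper and lower bounds that differ by a constant number of steps. The range of step sizes cannot be extended past $1/\lambda_1$, by Lemma 3. Property 3 shows that a large initialization leaves a $\log\log d$ delay behind.

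The main step is a decoupling theorem. In a basis chosen from $X_0$, the columns of $X_t$ follow separate rank-one iterations for all $t\ge0$, including every passage near a saddle.

### 1.2 Related work

The closest work is Chen et al. [2024]. Our analysis of a single column ends with their signal-to-noise argument, which they credit to Chen et al. [2019]. Incremental learning from small initialization is studied by Gidel et al. [2019], Jin et al. [2023] and Simon et al. [2023]. The last of these triangularizes the initial matrix, as we do. Exact decoupling for specially aligned initializations goes back to Saxe et al. [2014].

For gradient flow, $XX^\top$ solves a Riccati equation with a closed-form solution. Ben Arous et al. [2025] use it to find transition times to first order, for power-law spectra and growing rank. They also treat online SGD on the Stiefel manifold with a vanishing step size. That formula does not apply to (1) at a fixed step size, and the leading constant of the learning times is different.

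For large steps, Liang and Montúfar [2025] find the exact convergence region when a scalar is factored as an inner product. Moon [2026] treats rank-one asymmetric problems with state-dependent Lyapunov functions. These results concern convergence regions and limiting behavior, whereas our focus is on learning times at general rank.

### 1.3 Paper overview

Section 2 introduces the scalar recursion and three deterministic lemmas. Section 3 states the main results, Section 4 outlines the argument, and Section 5 discusses its limits. Complete proofs are in the Appendix.

## 2 A warm-up

By rotational invariance, take $\Sigma$ diagonal. Put
$$\ell_i=\eta\lambda_i,\quad a_i=1+\ell_i,\quad L=\eta\Sigma,\quad A=I+L,\quad \sigma=\eta\varpi^2,\quad D=d/\sigma.$$
With $Y_t=\sqrt\eta X_t$ and $S_t=Y_t^\top Y_t$, iteration (1) becomes
$$Y_{t+1}=\mathcal G(Y_t):=AY_t-Y_tS_t,\qquad Y_0=G/\sqrt D.$$
We write $\|\cdot\|$ for the Euclidean and operator norms. A scalar added to a matrix stands for that multiple of the identity.

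### 2.1 Rank-one matrix approximation

For a single column, $\mathcal G(x)=(A-\|x\|^2)x$. The coordinates interact only through $\|x\|^2$. Early on, this norm comes almost entirely from the coordinates $i>r$, which we call the *tail*.

We therefore define the *background orbit* $x_{0,t}$ as rank-one GD started at $D^{-1/2}\sum_{i>r}e_i$. Its squared norm $s_t$ satisfies
$$s_t=\frac1D\sum_{i>r}p_t(a_i)^2,\qquad p_t(a)=\prod_{u<t}(a-s_u).\tag{2}$$
A small coordinate $k\le r$ moving in this background is multiplied by $p_t(a_k)$. This suggests the learning time
$$\tau_k=\min\{t:w_{k,t}\ge1\},\qquad w_{k,t}=p_t(a_k)^2/D.\tag{3}$$

### 2.2 The general rank case: Three deterministic tools

Near the stability limit, the loss can increase. For example, if $d=r=1$ and $\ell_1=0.9$, then $y^2=1.2$ is mapped to $0.588$. We use another potential. Let
$$\phi(M)=\operatorname{tr}(M+M^{-1}),\quad \Phi(Y)=\phi(A-YY^\top)-\phi(A),\quad \Omega=\{Y:YY^\top\preceq\tfrac34A\}.$$

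**Lemma 2.** *Suppose $\ell_1<1$.*

*(a) If $Y\in\Omega$, then $\|Y\|^2\le3/2$. If $\|Y\|^2\le3/2$, then $\mathcal G(Y)\in\Omega$. If $\|Y_0\|^2<2$, then $Y_t\in\Omega$ for all $t\ge1+\log_2\frac{2}{2-\|Y_0\|^2}$.*

*(b) For $Y\in\Omega$,*
$$\Phi(\mathcal G(Y))\le\Phi(Y)-\tfrac25(1-\ell_1)\|\mathcal G(Y)-Y\|_F^2.$$
*Every orbit in $\Omega$ satisfies $\sum_t\|Y_{t+1}-Y_t\|_F^2\le15r/(1-\ell_1)$.*

Given this potential, the next lemma follows by the methods of Absil et al. [2005], Lee et al. [2016] and Panageas and Piliouras [2017].

**Lemma 3.** *If $\ell_1<1$, then GD converges to a global minimizer from almost every $Y_0$ with $\|Y_0\|^2<2$. If $\ell_1>1$, it converges to a global minimizer only from a null set.*

Finally, let $\mathcal M$ be the set of global minimizers in the variable $Y$, and put
$$\rho=\max\{1-\ell_r+\ell_{r+1},\ 2\ell_1-1\}.$$
This is the spectral radius of the derivative $\mathcal G'$ in the directions normal to $\mathcal M$.

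**Lemma 4.** *Suppose $\ell_1\le1-\gamma$ and $\ell_r-\ell_{r+1}\ge\gamma>0$. Let $\delta_t$ be the Frobenius distance from $Y_t$ to $\mathcal M$. If $\delta_0\le\gamma/8$, then $\delta_t\le21\rho^t\delta_0$ and $\|Y_{t+1}-Y_t\|_F\le2\delta_t$ for all $t$.*

## 3 Random initialization

### 3.1 Decoupling and learning times

We work under the following assumption, with a margin $\gamma\in(0,1)$.

**Assumption 5.**

*(i) We have $\ell_1\le1-\gamma$ and $\ell_r-\ell_{r+1}\ge\gamma$. Any two of $\ell_1,\dots,\ell_r$ are equal or at least $\gamma$ apart.*

*(ii) For some integer $0\le t_0\le1/\gamma$, we have $s_{t_0}\le1$, and $|a_k-s_t|\ge\gamma$ for all $t<t_0$ and $k\le r$.*

This assumption concerns only the inputs $(\Sigma,\eta,\varpi)$. Part (i) holds for some $\gamma$ whenever $\eta<1/\lambda_1$ and $\lambda_r>\lambda_{r+1}$. Part (ii) holds with $t_0=0$ whenever $\eta\varpi^2\le1$, which includes the scales allowed by Chen et al. [2024]. Section 3.2 verifies it for larger scales.

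We next choose coordinates. Group the first $r$ rows of $G$ by eigenvalue. If the first group has $m$ rows, use its singular value decomposition to bring it to the form $[\operatorname{diag}(\zeta_1,\dots,\zeta_m),0]$. Repeat with the next group on the last $r-m$ columns, and so on. These rotations preserve $\Sigma$ and commute with $\mathcal G$. In the resulting *aligned coordinates*, for $j,k\le r$,
$$G_{kk}=\zeta_k>0,\qquad G_{jk}=0\quad\text{if }j\ne k\text{ and }\ell_j\ge\ell_k.\tag{4}$$
The tail rows remain standard Gaussian and independent of the first $r$ rows. If $\lambda_1,\dots,\lambda_r$ are distinct, the variables $\zeta_k^2\sim\chi^2_{r-k+1}$ are independent.

For $k\le r$, let $x_{k,t}$ be rank-one GD started at $x_{0,0}+D^{-1/2}\zeta_ke_k$. Put
$$n_{k,t}=\|x_{k,t}\|^2,\qquad q_{k,t}(a)=\prod_{u<t}(a-n_{k,u}).$$
The polynomial $q_{k,t}$ depends on $G$ only through $\zeta_k$. The *decoupled trajectory* $Z_t$ is the matrix whose $k$-th column is $q_{k,t}(A)Y_0e_k$.

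**Theorem 6.** *For all $r,\gamma$ and $\delta\in(0,1)$ there are constants $c,C,D_0>0$ with the following property. If Assumption 5 holds and $D\ge D_0$, then $c\log D\le\tau_k\le C\log D$, and $\tau_k-\tau_j\ge c\log D$ whenever $\lambda_j>\lambda_k$. Moreover, with probability at least $1-\delta$:*

*(1) In aligned coordinates, $\sup_{t\ge0}\|Y_t-Z_t\|_F\le D^{-c}$.*

*(2) For every $k\le r$,*
$$\|e_k^\top Y_t\|\le Ce^{-c(\tau_k-t)}\quad(t\le\tau_k),\qquad \|(Y_tY_t^\top-L)e_k\|\le Ce^{-c(t-\tau_k)}\quad(t\ge\tau_k).$$
*In particular, the first time at which $\|e_k^\top X_t\|^2\ge\lambda_k/2$ is within $C$ of $\tau_k$.*

*(3) For $t\le\tau_r-C$ we have $\|X_tX_t^\top-\Sigma_r\|_F\ge\lambda_r/2$. For $t\ge\tau_r$ we have*
$$\|X_tX_t^\top-\Sigma_r\|_F\le C\lambda_1\rho^{\,t-\tau_r}.$$

Equal eigenvalues have equal $\tau_k$, so conclusions (2) and (3) also hold in the original coordinates. The constants are uniform over the tail spectrum. Only the entry variance $1/D$ of $Y_0$ has to be small, so the theorem also covers fixed $d$ with $\varpi\to0$.

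The time $t_k^*$ of Chen et al. [2024] is the wait until a fixed geometric sequence falls below a constant multiple of $\min\{\|e_{k+1}^\top X_t\|,\sqrt{\Delta/2}\}$. Conclusion (2) therefore gives $t_k^*=O_P(\log d)$ for $k<r$ and fixed $\varpi$. These are all the transition times that enter their bounds.

### 3.2 Large random initialization: The critical scale

In this subsection we fix $r$, $\varpi$, $\lambda_1,\dots,\lambda_r$ and $\eta<1/\lambda_1$, and let $d\to\infty$. We assume that $\limsup\lambda_{r+1}<\lambda_r$ and that the empirical distribution of the $\ell_i$ converges weakly to $\nu$. The limit of (2) is
$$\bar s_t(\sigma)=\sigma\int\prod_{u<t}\big(1+x-\bar s_u(\sigma)\big)^2\,\nu(dx).$$
Define
$$\sigma_*=\min\{\sigma>0:\bar s_t(\sigma)\ge2\text{ for all }t\}.$$
Call $\sigma$ *resonant* if $\bar s_t(\sigma)=a_k$ for some $t$ and some $k\le r$. Each $\bar s_t$ is a monic polynomial of degree $3^t$, so only countably many values are resonant.

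**Theorem 7.** *We have $2\le\sigma_*\le3$, and $\sigma_*=2$ if $\nu$ is the point mass at zero.*

*(1) If $\sigma>\sigma_*$, then $\|X_t\|\to\infty$ with probability tending to one.*

*(2) If $\sigma<\sigma_*$, then $X_t$ converges to a global minimizer with probability tending to one. If $\sigma$ is also non-resonant, then Assumption 5 holds with a fixed $\gamma$ for all large $d$.*

The learning times have closed forms when the spectrum has few outliers. To describe the transitions themselves, let $\psi_k(x)=x(a_k-x)^2$ and
$$\Psi_k(x)=\lim_{m\to\infty}\psi_k^{\circ m}(a_k^{-2m}x).$$
Since $0$ is a repelling fixed point of $\psi_k$ with multiplier $a_k^2$, this limit exists locally uniformly. It is the classical Poincaré linearizing function [Milnor, 2006, §8].

**Corollary 8.** *Let $b=\max\operatorname{supp}\nu$. Suppose $\sigma<\sigma_*$ is non-resonant and $\bar s_t(\sigma)\ne1+b$ for all $t$.*

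*(1) If for every $\varepsilon>0$ only $d^{o(1)}$ of the $\ell_i$ exceed $b+\varepsilon$, then*
$$\tau_k=(1+o(1))\frac{\log d}{2\log(1+\ell_k-b)}.$$

*(2) If $\Sigma$ has rank $r$, then $\tau_k=(\log d+a_k^{-1}\log\log d)/(2\log a_k)+O(1)$. Moreover, in aligned coordinates and for each fixed integer $j$,*
$$\|e_k^\top Y_{\tau_k+j}\|^2-\Psi_k\big(\zeta_k^2w_{k,\tau_k+j}\big)\to0\quad\text{in probability}.$$

For distinct eigenvalues, the transitions in (2) thus have deterministic shapes and independent chi-square fluctuations.

Resonant scales cannot be included in Theorem 6, as the next example shows.

**Proposition 9.** *Let $r=2$, $\Sigma=\operatorname{diag}(1,\frac12,0,\dots,0)$, $\eta=1/10$ and $\varpi^2=11$, so that $\sigma=a_1<\sigma_*$. There is $c>0$ such that, with probability tending to one, some time $t$ satisfies*
$$\|e_2^\top X_t\|\ge c,\qquad \max_{u\le t}\|e_1^\top X_u\|\le d^{-c}.$$

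## 4 Proof sketch

### 4.1 Errors grow subexponentially

The columns of $Z_t$ are orthogonal up to $D^{-c}$, so $Z_t$ nearly solves the GD recursion. A Lipschitz estimate would amplify this defect by $D^{C}$ over $O(\log D)$ steps. Lemma 11 shows that the amplification over $n$ steps is at most $C_\mu e^{\mu n}$ for every $\mu>0$.

By Lemma 2, $Z_t$ is nearly stationary at all but boundedly many times. At such a time we split the rows into two sets. Rows that are still growing carry little mass, and we bound their errors relative to that mass. On the other rows, $Z_t$ is close to a global minimizer of a modified problem, so the linearized map is nearly nonexpansive.

### 4.2 From rank one to general rank

We apply this stability estimate twice. The first application compares $x_{k,t}$ with the background orbit and shows that its transition occurs at $\tau_k+O(1)$. The second compares $Y_t$ with $Z_t$ up to time $\tau_r$. After that time, Lemma 4 takes over.

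## 5 Concluding remarks

At fixed rank, GD from a large Gaussian initialization is described by $r$ rank-one iterations and one scalar recursion. Three limitations remain.

- We have not tracked how the constants depend on $r$, $\gamma$ and $\delta$. Growing rank and vanishing gaps are not covered.
- Theorem 6 is probabilistic. The conditional bounds of Chen et al. [2024] also apply to individual starting points.
- At resonant scales below $\sigma_*$ we prove convergence, but no rate.

# Appendix

## A Proofs for Section 2

The derivative $\mathcal G'(Z)H=AH-HZ^\top Z-Z(Z^\top H+H^\top Z)$ is self-adjoint, and
$$\langle H,\mathcal G'(Z)H\rangle=\|H\|_F^2+\langle H,(L-ZZ^\top)H\rangle-\tfrac12\|HZ^\top+ZH^\top\|_F^2.\tag{5}$$
We also use that $Y\in\Omega$ if and only if $Y^\top A^{-1}Y\preceq\frac34I$.

### A.1 Proof of Lemma 2

**Part (a).** The first claim follows from $A\preceq2I$.

Let $S=Y^\top Y$. For a vector $v$, put $x=Yv$ and $y=YSv$, so that $\mathcal G(Y)v=Ax-y$. The functions $a\mapsto(ax_i-y_i)^2/a$ and $a\mapsto(ax_i-y_i)^2$ are convex and nonnegative on $[1,2]$. Each is therefore at most the sum of its two endpoint values. Summing over $i$ gives
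$$\mathcal G(Y)^\top A^{-1}\mathcal G(Y)\preceq f_1(S),\qquad \mathcal G(Y)^\top\mathcal G(Y)\preceq f_2(S),$$
where
$$f_1(s)=s(1-s)^2+\tfrac12s(2-s)^2,\qquad f_2(s)=s(1-s)^2+s(2-s)^2.$$
We have $f_1\le\frac4{27}+\frac{16}{27}$ on $[0,\frac43]$ and $f_1\le\frac38+\frac8{27}$ on $[\frac43,\frac32]$. Both bounds are below $\frac34$, which proves the second claim.

On $[0,\frac32]$ we have $f_2\le2f_1\le\frac32$. On $[\frac32,2]$,
$$2-f_2(s)=(2-s)(1+2s(s-1))\ge2(2-s).$$
Hence $2-\|\mathcal G(Y)\|^2\ge\min\{\frac12,2(2-\|Y\|^2)\}$ whenever $\|Y\|^2<2$. This gives the third claim.

**Part (b).** Put $P=YY^\top$, $M=A-P$ and $M_+=A-\mathcal G(Y)\mathcal G(Y)^\top$. Since $\mathcal G(Y)=MY$, we have $M_+=M+E$ with $E=P-MPM$. Let $\Pi=M^{1/2}PM^{1/2}$ and $\theta=a_1^2/4<1$. Then
$$0\preceq\Pi\preceq a_1M-M^2\preceq\theta I.$$
The affine map
$$\mathcal T(Q)=M^{1/2}(I-Q)M^{1/2}+M^{-1/2}QM^{-1/2}$$
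satisfies $\mathcal T(x\Pi)=M+xE$. We claim that
$$\mathcal T(Q)\succ0\quad\text{and}\quad\phi(\mathcal T(Q))\le\phi(M)\qquad\text{whenever }0\preceq Q\preceq I.\tag{6}$$

Every such $Q$ is a convex combination of orthogonal projections, and $\phi$ is convex on positive definite matrices. So it suffices to treat a projection. Choose a basis with $Q=\operatorname{diag}(0,I)$, and set
$$R=M(I-Q)+Q=\begin{pmatrix}M_{11}&0\\M_{21}&I\end{pmatrix}.$$
Direct multiplication gives $\mathcal T(Q)=M^{-1/2}RR^\top M^{-1/2}\succ0$ and
$$R^{-1}MR^{-\top}=\operatorname{diag}\big(M_{11}^{-1},\ M_{22}-M_{21}M_{11}^{-1}M_{12}\big).$$
Since $M_{11}^{-1}\preceq(M^{-1})_{11}$, we obtain
$$\operatorname{tr}\mathcal T(Q)^{-1}\le\operatorname{tr}(M^{-1})_{11}+\operatorname{tr}M_{22}.$$
Adding $\operatorname{tr}\mathcal T(Q)=\operatorname{tr}M_{11}+\operatorname{tr}(M^{-1})_{22}$ proves (6).

For $0<x\le1/\theta$, the resolvent identity gives $\phi(M+xE)-\phi(M)=x(h(x)-g)$, where
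$$g=\operatorname{tr}\big[P(M-M^{-1})^2\big],\qquad h(x)=\operatorname{tr}\big[M^{-1}E(M/x+E)^{-1}EM^{-1}\big].$$
By (6) with $Q=\Pi/\theta$, we have $h(1/\theta)\le g$. Since $M\succeq A/4\succeq M_+/4$,
$$0\prec\theta M+E=M_+-(1-\theta)M\preceq\big(1-\tfrac{1-\theta}4\big)M_+.$$
Thus $h(1)\le(1-\frac{1-\theta}4)g$, and $\Phi$ decreases by at least $(1-\theta)g/4$. Now $M\preceq2I$ gives $g\ge\frac94\|(M-I)Y\|_F^2$, and $1-\theta\ge\frac34(1-\ell_1)$. As $27/64>2/5$, the descent inequality follows.

Finally, the Woodbury identity gives
$$\Phi(Y)=-\|Y\|_F^2+\operatorname{tr}\big[(I-Y^\top A^{-1}Y)^{-1}Y^\top A^{-2}Y\big].\tag{7}$$
On $\Omega$ this lies between $-\|Y\|_F^2$ and $3\|Y\|_F^2$, hence in $[-3r/2,9r/2]$. Telescoping proves the last claim. ∎

### A.2 Proof of Lemma 3

**Convergence.** Suppose $\ell_1<1$. By Lemma 2 we may assume the orbit lies in the compact set $\Omega$. There $\Phi$ is analytic, and
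$$\nabla\Phi(Y)=-2M^{-2}(I+M)(\mathcal G(Y)-Y)$$
has norm at most $40\|\mathcal G(Y)-Y\|_F$.

Let $Y_*$ be a cluster point, and put $\varphi_t=\Phi(Y_t)-\Phi(Y_*)$, which decreases to $0$. The Łojasiewicz inequality gives $\vartheta\in(0,1)$ such that $|\Phi-\Phi(Y_*)|^{1-\vartheta}\le C\|\nabla\Phi\|_F$ near $Y_*$. With Lemma 2(b) and concavity, this yields
$$\|Y_{t+1}-Y_t\|_F\le C'(\varphi_t^\vartheta-\varphi_{t+1}^\vartheta)$$
whenever $Y_t$ is near $Y_*$. Summing from a sufficiently close iterate shows that the orbit stays near $Y_*$ and has finite length. It therefore converges to a fixed point.

**Unstable fixed points attract a null set.** Suppose $\mathcal G'(Y_*)$ has an eigenvalue of modulus greater than one. Split the space orthogonally into a part where the eigenvalues have modulus at least $1+5\varepsilon$ and a part where they have modulus at most one. Take a ball around $Y_*$ on which $\mathcal G-\mathcal G'(Y_*)$ is $\varepsilon$-Lipschitz.

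Suppose two distinct points of the ball differ by $(u,v)$ in this splitting, with $\|u\|\ge\|v\|$. Their images differ by $(u',v')$ with $\|u'\|\ge(1+3\varepsilon)\|u\|\ge\|v'\|$. So their orbits cannot both stay in the ball. The points whose orbits stay there thus lie on a Lipschitz graph of positive codimension.

Countably many such balls cover all unstable fixed points. The polynomial $\det\mathcal G'$ is nonzero at the origin, so preimages of null sets under $\mathcal G$ are null. This proves the claim.

**Identifying unstable points.** At a fixed point, rotate the columns $y_k$ to be orthogonal. Then $Ly_k=\|y_k\|^2y_k$. If the point is not optimal, the Eckart–Young theorem gives an eigenvector $e$ of $L$, orthogonal to all columns, with eigenvalue $\ell>\|y_k\|^2$ for some $k$. Then $ee_k^\top$ is an eigenvector of $\mathcal G'$ with eigenvalue $1+\ell-\|y_k\|^2>1$.

At a global minimizer, rescaling a column of squared norm $\ell_1$ gives the eigenvalue $1-2\ell_1$. This is below $-1$ when $\ell_1>1$. ∎

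### A.3 Proof of Lemma 4

Write $Y_t=Y_*+H$ with $Y_*$ a nearest minimizer, so that $Y_*^\top H$ is symmetric. After a rotation, the columns of $Y_*$ are $\sqrt{\ell_k}e_k$. Then $\mathcal G'(Y_*)$ multiplies $H_{ik}$ by $1-\ell_i-\ell_k$ if $i\le r$, and by $1+\ell_i-\ell_k$ if $i>r$. All these factors have modulus at most $\rho$, and $1/3\le\rho\le1-\gamma$.

For $\delta_t\le1$ it follows that
$$\delta_{t+1}\le\|Y_{t+1}-Y_*\|_F\le\rho\delta_t+4\delta_t^2.$$
By induction, $\delta_t\le(1-\gamma/2)^t\delta_0$ and $\|Y_{t+1}-Y_t\|_F\le2\delta_t$. Therefore
$$\delta_t\le\rho^t\delta_0\prod_{u<t}(1+12\delta_u)\le e^3\rho^t\delta_0.\qquad∎$$

## B Proof of Theorem 6

In this section $c,C>0$ depend only on $(r,\gamma,\delta)$ and may change from line to line. We take $D$ sufficiently large and work in aligned coordinates.

The $\zeta_k$ are the eigenvalues of the triangular top $r\times r$ block of $G$, so they lie between its extreme singular values. With probability at least $1-\delta/2$, this block has norm at most $C$ and all $\zeta_k\ge c$. We condition on such a block. The orbits $x_{k,t}$ are then deterministic.

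Put
$$t_1=t_0+1,\qquad \omega_t=1+\prod_{t_1\le u<t}(a_{r+1}-s_u),\qquad \alpha_{k,t}=e_k^\top x_{k,t}=\zeta_kq_{k,t}(a_k)/\sqrt D.$$

### B.1 Rank-one estimates

**Lemma 10.** *Fix $k\le r$. Let $(x_t,m_t)$ be either $(x_{0,t},s_t)$ or $(x_{k,t},n_{k,t})$.*

*(a) For all $t$ we have $s_t\le3$, $m_t\le4$ and $|a_k-m_t|\ge c$. For $t<t_1$ we have $|n_{k,t}-s_t|\le CD^{-1/2}$. For $t\ge t_1$ we have $x_t\in\Omega$. Also $\sum_t\|x_{t+1}-x_t\|^2\le C$.*

*(b) For all but $C$ values of $t$, we have $s_t\le\ell_{r+1}+\gamma/2$ and $m_t\le1$.*

*(c) For $a\in[1,a_k-\gamma]$ and $u\le t$,*
$$\prod_{u\le v<t}\frac{|a-m_v|}{|a_k-m_v|}\le C(1-\gamma/2)^{t-u}.$$

*(d) If $t_1\le u\le t$, then $s_u\le\frac34a_{r+1}$ and $s_u\le s_t+81/88$.*

*Proof.* (a) If $s_t\ge3$, then $|a_i-s_t|\ge1$ for every $i$, and the sequence never decreases again. Hence $s_t<3$ for $t\le t_0$. Lipschitz continuity over $t_0\le1/\gamma$ steps gives $\|x_{k,t}-x_{0,t}\|\le CD^{-1/2}$ for $t\le t_0$. Thus $m_{t_0}\le3/2$, and Lemma 2 applies from time $t_1$ on.

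For $t\le t_0$, Assumption 5 gives $|a_k-m_t|\ge\gamma/2$. At $t=t_0$ this uses $a_k-1\ge\gamma$. Every vector $x\in\Omega$ satisfies $\|x\|^2\le\frac34\max\{a_i:x_i\ne0\}$. So for $t\ge t_1$ we have $a_k-m_t\ge1/4$ and $s_t\le\frac34a_{r+1}$.

(b) If $x_t$ is supported on coordinates with $\ell_i\le\ell$, then $\|x_{t+1}-x_t\|^2\ge m_t(m_t-\ell)_+^2$. Apply (a) with $\ell=\ell_{r+1}$ or $\ell=\ell_k$.

(c) A factor is at most $1-\gamma/2$ when $m_v\le1$. Each of the remaining factors is at most $C$, and there are at most $C$ of them.

(d) Write $x=x_{0,u}=(A-s)x_{0,u-1}$, where $s=s_{u-1}\le3/2$. The functions $(a-s)^2/a$ and $(1-s/a)^2$ are convex in $1/a$. Hence
$$x^\top A^{-1}x\le\max\{s(1-s)^2,\tfrac12s(2-s)^2\}\le\tfrac{16}{27},$$
$$x^\top A^{-2}x\le\max\{s(1-s)^2,\tfrac14s(2-s)^2\}\le\tfrac38.$$
By (7) and Lemma 2, $-s_t\le\Phi(x_{0,t})\le\Phi(x_{0,u})\le-s_u+81/88$. ∎

Parts (a) and (b) give $w_{k,t+1}\le4w_{k,t}$ and
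$$w_{k,u}\le C(1+\gamma/2)^{-2(t-u)}w_{k,t}\qquad(u\le t).\tag{8}$$
Since $w_{k,0}=1/D$, it follows that $c\log D\le\tau_k\le C\log D$, that $1\le w_{k,\tau_k}\le4$, and that $|p_t(a_k)|\ge c$.

Taking a weighted geometric mean shows that
$$\min\{4^tD^{-1/2},\,C(1-\gamma/2)^t\}\le CD^{-c}e^{-ct}.\tag{9}$$
Together with (c), this gives
$$p_t(a)^2/D\le CD^{-c}\qquad(t\le\tau_k,\ 1\le a\le a_k-\gamma).\tag{10}$$
If $\lambda_j>\lambda_k$, then (10) gives $w_{k,t}\le CD^{-c}$ for $t\le\tau_j$. Hence $\tau_k-\tau_j\ge c\log D$. This proves the deterministic claims of Theorem 6.

Part (c) also bounds the product in $\omega_t$ by $C(1-\gamma/2)^t|p_t(a_k)|$. Using (9) again,
$$\omega_t\le Cp_t(a_k)^2\quad\text{for all }t\text{ and }k\le r,\qquad \omega_t\le CD^{1/2-c}\quad\text{for }t\le\tau_r.\tag{11}$$

### B.2 Stability

We state the stability estimate for a general comparison system, since it is used twice.

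Let $Y_t$ be any GD orbit whose columns are indexed by a set $\mathcal K\subseteq\{1,\dots,r\}$. Let $y_i$ be the rows of $Y_0$. Given diagonal matrices $N_t=\operatorname{diag}(N_{k,t})_{k\in\mathcal K}$, define
$$Z_0=Y_0,\qquad Z_{t+1}=AZ_t-Z_tN_t,$$
and write $z_{k,t}$ for the columns of $Z_t$. Let $J_t=\{k\in\mathcal K:\tau_k\le t\}$, and put
$$\begin{aligned}\Gamma_t={}&\sum_{k\in\mathcal K\setminus J_t}|N_{k,t}-s_t|+\sum_{k\in J_t}\Big(|N_{k,t}-\ell_k|+\min_\pm\|z_{k,t}\pm\sqrt{\ell_k}e_k\|\Big)\\&+\|Z_{t+1}-Z_t\|_F^2+\sum_{i\le d,\ i\notin J_t}\|y_i\|^2p_t(a_i)^2(\ell_i-s_t)^2.\end{aligned}$$
Thus $\Gamma_t$ is small when the columns in $J_t$ have been learned and the others rest at the background level. The failure of $Z_t$ to be a GD orbit is measured by
$$g_t=\|Z_t^\top Z_t-N_t\|_F,\qquad \beta=\sum_{u<t_1}\big(g_u+\|N_u-s_u\|\big),\qquad f_t=g_t+\beta\omega_t.$$

**Lemma 11.** *For all $B,\mu>0$ there is $K=K(r,\gamma,\delta,B,\mu)$ with the following property. Suppose $\|Z_t\|_F+\|N_t\|\le B$ for $t\le T$, and $\sum_{t<T}\Gamma_t\le B$. Put*
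$$F_t=K\sum_{u\le t}e^{\mu(t-u)}f_u.$$
*If $F_T\le1$, then $\|Y_t-Z_t\|_F+\|S_t-N_t\|_F\le F_t$ for all $t\le T$.*

*Proof.* Let $\varepsilon\in(0,\gamma/2)$ be a small number, to be chosen at the end. In this proof $C$ may depend on $B$, but not on $\varepsilon$. Put
$$H_t=Y_t-Z_t,\quad h_t=\|H_t\|_F,\quad \xi_t=\|S_t-N_t\|_F,\quad \Xi_t=\sum_{u<t}\xi_u,\quad v_t=h_t+\varepsilon\Xi_t.$$
We take $K\ge\varepsilon^{-3}$, so that $\beta\le f_u\le\varepsilon^3$ for all $u\le T$. Fix $t<T$, and assume inductively that $v_u\le\varepsilon^3$ for all $u\le t$.

**Step 1: a bound valid at all times.** We have
$$H_{t+1}=AH_t-H_tN_t-Y_t(S_t-N_t),$$
$$S_t-N_t=(Z_t^\top Z_t-N_t)+Z_t^\top H_t+H_t^\top Z_t+H_t^\top H_t.$$
Since $h_t\le1$, these identities give
$$\xi_t+h_{t+1}\le C(h_t+g_t).\tag{12}$$
In particular, $\xi_u\le C\beta$ for $u<t_1$. They also give
$$\|H_{t+1}-\mathcal L_tH_t\|_F\le C(g_t+h_t^2),\tag{13}$$
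where $\mathcal L_tH=AH-HN_t-Z_t(Z_t^\top H+H^\top Z_t)$.

Call $t$ *good* if $t\ge t_1$, $s_t\le\ell_{r+1}+\gamma/2$ and $\Gamma_t\le\varepsilon^8$. At most $C+B\varepsilon^{-8}$ times are not good. In Steps 2 and 3 we assume that $t$ is good, and put
$$\mathcal I=\{i\notin J_t:\ell_i>s_t+\varepsilon\}.$$

**Step 2: the rows in $\mathcal I$.** For $u<t$, define $\kappa_u=\|N_u-s_u\|$ if $u<t_1$ or $s_u>\ell_{r+1}+\gamma/2$. Otherwise define $\kappa_u=\Gamma_u$. Then $\sum_u\kappa_u\le C$, and for every $i$,
$$\|a_i-N_u\|\le b_u:=|a_i-s_u|+\kappa_u.$$
For a column $k\in J_u$ in the second case, this uses $0<a_i-\ell_k\le a_i-s_u$.

Row $i$ of $H_t$ equals $y_i\big[\prod_{u<t}(a_i-S_u)-\prod_{u<t}(a_i-N_u)\big]$, with factors in increasing order of $u$. Expanding the first product bounds its norm by
$$\|y_i\|\Big[\prod_{u<t}(b_u+\xi_u)-\prod_{u<t}b_u\Big].\tag{14}$$
Split the two products as $P_1'P_2'$ and $P_1P_2$, where the subscript $1$ covers $u<t_1$. The early factors satisfy
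$$P_1'-P_1\le C\beta,\qquad P_1\le|p_{t_1}(a_i)|+C\beta.$$
For $i\in\mathcal I$ and $t_1\le u<t$, Lemma 10(d) gives $a_i-s_u\ge7/88$. Let $\pi_i=\prod_{t_1\le u<t}(a_i-s_u)$. Since $\sum\kappa_u\le C$ and $\Xi_t\le1$,
$$P_2'\le C\pi_i,\qquad P_2'-P_2\le C\pi_i\Xi_t.$$
Hence (14) is at most $C\|y_i\|\big(|p_t(a_i)|\Xi_t+\beta\pi_i\big)$.

For $i>r$ we have $\pi_i\le\omega_t$, and for $i\le r$ we have $\pi_i\le C|p_t(a_i)|$. Also
$$\sum_{i\in\mathcal I}\|y_i\|^2p_t(a_i)^2\le\Gamma_t/\varepsilon^2\le\varepsilon^6.$$
So the restriction $H_t^{\mathcal I}$ of $H_t$ to these rows satisfies
$$\|H_t^{\mathcal I}\|_F\le C\varepsilon^3\Xi_t+C\beta\omega_t\le C\varepsilon v_t+Cf_t.\tag{15}$$

**Step 3: the other rows.** For $k\in\mathcal K\setminus J_t$, the bound on $\Gamma_t$ gives $\|(L-s_t)z_{k,t}\|\le C\varepsilon^4$. Form $W$ from these columns by setting to zero every row with $|\ell_i-s_t|>\varepsilon$. This changes them by at most $C\varepsilon^3$. The retained rows are tail rows outside $\mathcal I$. Since $g_t\le\varepsilon^3$, for small $\varepsilon$ we get
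$$\|W^\top W-s_t\|\le C\varepsilon^3\le\varepsilon^2.$$

If $s_t>\varepsilon^2$, put $\bar s=s_t$ and $\bar W=\sqrt{s_t}\,W(W^\top W)^{-1/2}$. Otherwise put $\bar s=0$ and $\bar W=0$. In both cases $\bar W^\top\bar W=\bar sI$ and $\|W-\bar W\|_F\le C\varepsilon$.

Let $\bar Z$ consist of the columns of $\bar W$ and, for $k\in J_t$, the nearer of $\pm\sqrt{\ell_k}e_k$ to $z_{k,t}$. Then $\|Z_t-\bar Z\|_F+\|N_t-\bar Z^\top\bar Z\|\le C\varepsilon$. Therefore
$$\|\mathcal L_t-\mathcal G'(\bar Z)\|\le C\varepsilon.$$
The self-adjoint map $\mathcal G'(\bar Z)$ preserves the space $\mathcal V$ of matrices that vanish on the rows in $\mathcal I$. We bound its quadratic form (5) on $\mathcal V$ from both sides.

- We have $L-\bar Z\bar Z^\top\succeq-\varepsilon I$ and $\|\bar Z\|\le1$. So the form is at least $-(1+\varepsilon)\|H\|_F^2$.
- Let $\bar L$ be diagonal, with entries $\ell_k$ for $k\in J_t$ and $\bar s$ elsewhere. Since $\bar s\le\ell_r$, the matrix $\bar Z$ is a global minimizer of $\|\bar L-ZZ^\top\|_F^2$. The second-order optimality condition reads
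$$\langle H,(\bar L-\bar Z\bar Z^\top)H\rangle\le\tfrac12\|H\bar Z^\top+\bar ZH^\top\|_F^2.$$
On the rows outside $\mathcal I$ we have $L\preceq\bar L+2\varepsilon I$. So the form is at most $(1+2\varepsilon)\|H\|_F^2$ on $\mathcal V$.

Consequently,
$$\|\mathcal L_tH_t\|_F\le(1+C\varepsilon)h_t+C\|H_t^{\mathcal I}\|_F.\tag{16}$$

**Step 4: iteration.** At good times, (12), (13), (15) and (16) give
$$v_{t+1}\le(1+C\varepsilon)v_t+Cf_t.$$
At other times, (12) gives $v_{t+1}\le C(v_t+f_t)$. Now fix $\varepsilon$ with $C\varepsilon\le\mu$. Since $v_0=0$ and only boundedly many times are not good,
$$v_{t+1}\le K_0\sum_{u\le t}e^{\mu(t-u)}f_u,$$
where $K_0$ depends on $\varepsilon$ but not on $K$. If $K\ge K_0\varepsilon^{-3}$, then $F_T\le1$ gives $v_{t+1}\le\varepsilon^3$, which closes the induction. Since $\xi_t\le C(h_t+g_t)$, a further increase of $K$ proves the lemma. ∎

### B.3 Dynamics of one column

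**Lemma 12.** *For each $k\le r$:*

*(a) For $t\le\tau_k$, we have $|n_{k,t}-s_t|\le Cw_{k,t}$ and $\big|\log\big(\alpha_{k,t}^2/(\zeta_k^2w_{k,t})\big)\big|\le Cw_{k,t}$.*

*(b) The orbit has a limit $x_{k,\infty}=\pm\sqrt{\ell_k}e_k$, and $\|x_{k,t}-x_{k,\infty}\|\le Ce^{-c(t-\tau_k)}$ for $t\ge\tau_k$.*

*(c) For all $t$ and $a\in[1,a_k-\gamma]$, we have $|q_{k,t}(a)|/\sqrt D\le CD^{-c}e^{-ct}$.*

*Proof.* (a) Apply Lemma 11 with $\mathcal K=\{k\}$, $Y_t=x_{k,t}$, $N_t=s_t$ and $T\le\tau_k$. Then
$$Z_t=x_{0,t}+\zeta_kD^{-1/2}p_t(a_k)e_k,\qquad g_t=\zeta_k^2w_{k,t},\qquad \beta\le C/D.$$
For $t<T$ the set $J_t$ is empty, and $\Gamma_t\le2\|x_{0,t+1}-x_{0,t}\|^2+Cw_{k,t}$. By Lemma 10(a) and (8), the hypotheses on $Z_t$, $N_t$ and $\Gamma_t$ hold with $B\le C$.

By (11), $f_t\le Cw_{k,t}$. With $e^\mu=1+\gamma/2$, (8) then gives $F_t\le Cw_{k,t}$. Hence $F_T\le1$ for $T=\tau_k-C_1$, where $C_1$ is a large constant integer. This proves the first bound for $t\le T$. For $T<t\le\tau_k$ it is trivial, because $w_{k,t}\ge4^{-C_1}$.

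Both $|a_k-s_u|$ and $|a_k-n_{k,u}|$ are at least $c$. Therefore
$$\Big|\log\frac{|q_{k,t}(a_k)|}{|p_t(a_k)|}\Big|\le C\sum_{u<t}w_{k,u}\le Cw_{k,t},$$
which is the second bound.

(b) By (a), $|\alpha_{k,\tau_k}|\ge c$. Let $R_t$ be the norm of the tail of $x_{k,t}$ divided by $|\alpha_{k,t}|$. For $t\ge\tau_k$, Lemma 10(c) gives $R_t\le C(1-\gamma/2)^{t-\tau_k}$. In particular $n_{k,t}\le C\alpha_{k,t}^2$.

If $n_{k,t}\le\ell_k$, then $|\alpha_{k,t+1}|\ge|\alpha_{k,t}|$. Otherwise $|\alpha_{k,t}|\ge c$ and $|\alpha_{k,t+1}|\ge c|\alpha_{k,t}|$. Thus $|\alpha_{k,t}|\ge c$ for all $t\ge\tau_k$, and Lemma 10(a) gives
$$\sum_{t\ge\tau_k}(n_{k,t}-\ell_k)^2\le C.$$
At some time $t\le\tau_k+C$, both $R_t$ and $|n_{k,t}-\ell_k|$ are therefore so small that $x_{k,t}$ is within $\gamma/8$ of $\pm\sqrt{\ell_k}e_k$. Apply Lemma 4 in rank one, on the coordinates $\{k\}\cup\{i>r\}$.

(c) We have $|q_{k,t}(a_k)|/\sqrt D=|\alpha_{k,t}|/\zeta_k\le C$ and $|q_{k,t}(a)|\le4^t$. Combine Lemma 10(c) with (9). ∎

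### B.4 Completion of the proof

Take $\mathcal K=\{1,\dots,r\}$ and $N_t=\operatorname{diag}(n_{k,t})$. The comparison system is then the decoupled trajectory of Section 3.1. By (4), its columns have the form
$$z_{k,t}=\alpha_{k,t}e_k+z'_{k,t}+z''_{k,t}.$$
Here $z'_{k,t}$ is supported on rows $j\le r$ with $\ell_j\le\ell_k-\gamma$. The vector $z''_{k,t}$ is supported on the tail, with entries $G_{ik}(x_{k,t})_i$. Lemma 12(c) gives
$$\|z'_{k,t}\|+\max_{i>r}|(x_{k,t})_i|\le CD^{-c}e^{-ct}.\tag{17}$$
For $t<t_1$, the left side is also at most $CD^{-1/2}$.

**Checking the hypotheses of Lemma 11.** The inner product $\langle z''_{j,t},z''_{k,t}\rangle$ has mean $\mathbf 1_{j=k}(n_{k,t}-\alpha_{k,t}^2)$. Its variance is at most
$$2\sum_{i>r}(x_{j,t})_i^2(x_{k,t})_i^2\le8\max_{i>r}(x_{k,t})_i^2.$$
Together with (17) and Lemma 10(a), this gives
$$\mathbb E\sum_tg_t\le CD^{-c},\qquad \mathbb E\beta\le CD^{-1/2}.$$
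By (17) and Lemmas 10(a) and 12(b), each of the following sums has expectation at most $C$:
$$\sum_t\|Z_{t+1}-Z_t\|_F^2,\qquad \sum_t\sum_{i>r}\|y_i\|^2p_t(a_i)^2(\ell_i-s_t)^2,\qquad \sum_k\sum_{t\ge\tau_k}e^{c(t-\tau_k)}\|z_{k,t}-x_{k,\infty}\|.$$
For the middle sum, the expectation equals $r\sum_t\|x_{0,t+1}-x_{0,t}\|^2$.

By Markov's inequality, these five bounds hold without expectations, with a larger $C$, on an event of conditional probability at least $1-\delta/2$. We work on this event.

The matrices $N_t$ are bounded, and hence so are the $Z_t$. The remaining terms of $\Gamma_t$ are summable by Lemma 12 and (8). Thus the hypotheses hold with $B\le C$.

**Decoupling and the final rate.** By (11), $f_t\le CD^{-c_1}$ for $t\le\tau_r\le C_2\log D$. Choose $\mu=c_1/(2C_2)$. Then $F_{\tau_r}\le CD^{-c_1/2}\le1$, and Lemma 11 gives
$$\|Y_t-Z_t\|_F\le CD^{-c_1/2}\qquad(t\le\tau_r).$$
Estimate (12) needs only $h_t\le1$ and bounded $Z_t,N_t$. It extends the bound, with a smaller exponent, up to $T'=\tau_r+\lfloor c'\log D\rfloor$ for a small $c'>0$.

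The matrix $Z_\infty=[x_{1,\infty},\dots,x_{r,\infty}]$ lies in $\mathcal M$, and $\|Z_t-Z_\infty\|_F\le Ce^{-c(t-\tau_r)}$ for $t\ge\tau_r$. So $Y_t$ is within $\gamma/8$ of $\mathcal M$ at a time $\tau_r+C\le T'$. Lemma 4 now proves the upper bound in (3), since $1/\eta\le\lambda_1/\gamma$. It also shows that $Y_t$ moves by at most $CD^{-c}$ after $T'$. The same is true of $Z_t$, which proves (1).

**Learning times.** For $t\le\tau_k$, conclusion (1), (17) and Lemma 12(a) give
$$\|e_k^\top Y_t\|\le C\sqrt{w_{k,t}}+CD^{-c}.$$
By (8) and $\tau_k\le C\log D$, this is at most $Ce^{-c(\tau_k-t)}$.

For $t\ge\tau_k$, conclusion (1) and (17) give $Y_tY_t^\top e_k=\alpha_{k,t}z_{k,t}+O(D^{-c})$. Hence
$$\|(Y_tY_t^\top-L)e_k\|\le Ce^{-c(t-\tau_k)}+CD^{-c}.$$
For $t\le2\tau_r$, the last term is absorbed by reducing $c$. For $t>2\tau_r$, use (3) and $t-\tau_r\ge(t-\tau_k)/2$. This proves (2). The lower bound in (3) follows from (2) by considering the $(r,r)$ entry. ∎

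## C Proofs for Section 3.2

### C.1 Proof of Theorem 7

The set defining $\sigma_*$ is closed, contains $3$, and lies in $[2,\infty)$. If $\nu$ is the point mass at zero, then $\bar s_t(2)=2$ for all $t$. This proves the first sentence.

Row $i$ of $Y_t$ is row $i$ of $Y_0$ times $\prod_{u<t}(a_i-S_u)$. So $S_t$ is a fixed polynomial in $S_0,\dots,S_{t-1}$ and the matrices $Y_0^\top A^jY_0$ with $j\le2t$. By Chebyshev's inequality, these matrices converge in probability to $\sigma\int(1+x)^j\nu(dx)\,I$. By induction, for each fixed $t$,
$$S_t\to\bar s_tI\ \text{ in probability},\qquad s_t\to\bar s_t.\tag{18}$$

(1) Let $\sigma=\kappa\sigma_*$ with $\kappa>1$, and put $W_t(\sigma,x)=\sigma\prod_{u<t}(\bar s_u(\sigma)-1-x)^2$. We claim that
$$W_t(\sigma,x)\ge\kappa^{3^t}W_t(\sigma_*,x)\qquad(0\le x\le1).$$
This holds at $t=0$. If it holds at $t$, integration gives $\bar s_t(\sigma)\ge\kappa^{3^t}\bar s_t(\sigma_*)$. Since $\bar s_t(\sigma_*)\ge2$,
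$$\bar s_t(\sigma)-1-x\ge\kappa^{3^t}\big(\bar s_t(\sigma_*)-1-x\big)\ge0,$$
which proves the claim at $t+1$.

Thus $\bar s_t(\sigma)>4$ for some $t$. By (18), $\|Y_t\|^2>4$ with probability tending to one. From then on the norm at least doubles at each step, because $\|\mathcal G(Y)\|\ge\|Y\|^3-2\|Y\|$.

(2) Some $t'$ has $\bar s_{t'}<2$, so $\|Y_{t'}\|^2<2$ with probability tending to one. Preimages of null sets under $\mathcal G$ are null, so $Y_{t'}$ has a density. Lemma 3 gives convergence.

For large $d$, the number $s_{t'}$ is also below $2$ by a fixed margin. Every step of the background orbit with $s_t>1$ has length at least $1-\ell_1$. By Lemma 2, there is therefore a time $t_0$, bounded uniformly in $d$, with $s_{t_0}\le1$. If $\sigma$ is non-resonant, (18) bounds $|a_k-s_t|$ away from zero for $t<t_0$. Hence Assumption 5 holds with a fixed $\gamma$. ∎

### C.2 Proof of Corollary 8

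(1) Fix a small $\varepsilon>0$, and consider times $t\le\tau_r$. By (10), the rows with $\ell_i>b+\varepsilon$ contribute $o(1)$ to $s_t$, uniformly in $t$. This has two consequences.

First, if $s_t>b+2\varepsilon$, then $\|x_{0,t+1}-x_{0,t}\|^2\ge\varepsilon^3$. By Lemma 10(a), this happens at most $C_\varepsilon$ times.

Second, $x_{0,t}\in\Omega$ gives $s_t\le\frac34(1+b+\varepsilon)+o(1)$ for $t\ge t_1$. With (18) and $\bar s_t\ne1+b$, we obtain $|1+b-s_t|\ge c$ for all $t\le\tau_r$.

A fraction at least $c_\varepsilon$ of the rows have $|\ell_i-b|\le\varepsilon$. These rows satisfy $|p_t(a_i)|\ge e^{-C\varepsilon t}|p_t(1+b)|$. Since $s_t\le3$,
$$\sum_{u<t}\log|1+b-s_u|\le C\varepsilon t+C_\varepsilon.$$
On $[-2\varepsilon,1]$ we have $\log(1+x)\ge|x|/2-5\varepsilon$. Therefore $\sum_{u<t}|s_u-b|\le C\varepsilon t+C_\varepsilon$, and
$$\log p_t(a_k)^2=2t\log(a_k-b)+O(\varepsilon t+C_\varepsilon).$$
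At $t=\tau_k$, the left side is $\log d+O(1)$. Let $d\to\infty$ and then $\varepsilon\to0$.

(2) Here $s_{t+1}=s_t(1-s_t)^2$. Since $\bar s_t\ne1$, we have $c\le s_{t_1}\le4/27$, and $|1-s_t|\ge c$ for all $t$. For $t\ge t_1$,
$$2\le1/s_{t+1}-1/s_t\le2+Cs_t.$$
Hence $1/s_t=2t+O(\log t)$. It follows that $\sum_{u<t}s_u=\frac12\log t+O(1)$ and $\sum_us_u^2=O(1)$. Thus
$$\log p_t(a_k)^2=2t\log a_k-a_k^{-1}\log t+O(1).$$
Setting $t=\tau_k=\Theta(\log d)$ gives the formula for $\tau_k$.

For the last claim, fix $\delta$ and work on the event of Appendix B. The tail of $x_{k,t}$ has squared norm $s_0q_{k,t}(1)^2$. By Lemma 12(a) and $|1-s_u|\ge c$, this is at most $Cs_t$ for $t\le\tau_k$. It is therefore $o(1)$ on any fixed window around $\tau_k$. On such a window,
$$\alpha_{k,t+1}^2=\psi_k(\alpha_{k,t}^2)+o(1),\qquad w_{k,t+1}=(a_k^2+o(1))w_{k,t}.$$
Apply Lemma 12(a) at time $\tau_k-m$, with $m>|j|$ fixed. Then
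$$\alpha_{k,\tau_k+j}^2=\psi_k^{\circ(m+j)}\Big(a_k^{-2(m+j)}\zeta_k^2w_{k,\tau_k+j}\big(1+O(e^{-cm})\big)\Big)+o(1).$$
By Theorem 6(1) and (17), the left side equals $\|e_k^\top Y_{\tau_k+j}\|^2+o(1)$. The quantity $\zeta_k^2w_{k,\tau_k+j}$ is bounded. Let $d\to\infty$, then $m\to\infty$, and finally $\delta\to0$. ∎

### C.3 Proof of Proposition 9

Let $y_{i,t}$ be row $i$ of $Y_t$, so that $y_{i,t+1}=y_{i,t}(a_i-S_t)$. Here $a_1=1.1$, $a_2=1.05$ and $S_0=a_1I+O_P(d^{-1/2})$. With probability tending to one, $\|Y_0\|^2\le3/2$ and
$$\|y_{1,0}\|\le\frac{\log d}{\sqrt d},\qquad \|y_{1,1}\|\le\frac{\log d}{d},\qquad \|y_{2,1}\|\ge\frac1{\sqrt d\log d}.$$
On this event, Lemma 2 gives $\|S_t\|\le\frac34a_1=0.825$ for $t\ge1$.

Since $a_2^2>a_1$, we can fix $\kappa$ with $1/(2\log a_2)<\kappa<1/\log a_1$. Let $T=\lfloor\kappa\log d\rfloor$. The first row grows by a factor of at most $a_1$ per step, so $\|y_{1,t}\|\le d^{-c}$ for all $t\le T$.

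Suppose that $\|y_{2,t}\|\le\varepsilon/2$ for all $t\le T$. The tail rows of $Y_tS_t$ equal those of $Y_t-Y_{t+1}$. For $1\le t\le T$ this gives
$$\|S_t\|^{3/2}=\|Y_tS_t\|\le\varepsilon+\|Y_{t+1}-Y_t\|_F.$$
By Lemma 2(b), $\|S_t\|\le(2\varepsilon)^{2/3}$ at all but $C/\varepsilon^2$ of these times. At the remaining times, $a_2-S_t\succeq0.225I$. Hence
$$\|y_{2,T}\|\ge\frac{c_\varepsilon\big(a_2-(2\varepsilon)^{2/3}\big)^T}{\sqrt d\log d}.$$
For a sufficiently small fixed $\varepsilon$, the right side tends to infinity, a contradiction. So the second row exceeds $\varepsilon/2$ by time $T$, while the first is still at most $d^{-c}$. ∎
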